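# Conventional fractionation minimizes the long-run growth of multi-compartment tumors with reversible kinetics and high α/β ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

When tumor cells move between states of different radiosensitivity, the effect of radiotherapy depends on the order and timing of the doses, and schedules are usually found numerically. We study the linear-quadratic fractionation problem with multiple organs-at-risk, complete repair between sessions, and any number of tumor compartments with linear, time-invariant kinetics. We prove that equal doses at equal intervals minimize the long-run growth factor of the tumor if the kinetics satisfy detailed balance and the tumor's α/β ratios are at least the effective ratio of a dose-limiting organ. In a single course, the same schedule minimizes the surviving cell count up to a factor that is bounded independently of the number of sessions. For irreducible kinetics, detailed balance is also necessary if this schedule is to be optimal for all such radiosensitivities and all treatment times. Dropping either assumption makes the problem NP-hard.

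**Keywords:** Fractionation; compartment models; detailed balance; spectral radius; computational complexity.

## 1 Background and motivation

Radiotherapy is conventionally delivered in equal doses at regular intervals. A basic question about fractionation is when another schedule can do better. In the standard linear-quadratic (LQ) formulation, one chooses doses $d_1,\dots,d_N\ge 0$ to maximize $\alpha_0x+\beta_0y$, where

$$x=\sum_{t=1}^N d_t,\qquad y=\sum_{t=1}^N d_t^2,$$

subject to one constraint for each organ-at-risk (OAR) $m$ in a finite set $\mathcal M$:

$$x+y/R_m\le B_m,\quad m\in\mathcal M. \tag{1}$$

Here $R_m>0$ is the $\alpha/\beta$ ratio of the organ divided by its sparing factor, and $B_m>0$ is its tolerated biologically effective dose divided by the same factor. We call this the *static problem*. Saberian, Ghate and Kim [14] showed that its optimal value is that of a linear program in $x$ and $y$.

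The static problem cannot see the order or the timing of the sessions. In a real tumor both matter, because each dose leaves behind mostly resistant cells, which may become sensitive again before the next dose. Models of such reoxygenation and redistribution have been optimized by dynamic programming, numerical optimal control and simulated annealing [11, 15, 16], or explored over grids of regular schedules [2]. It was suggested in [14] that dynamic and uncertain tumor biology would put analytical solutions out of reach.

We consider a tumor with $K$ compartments. Between sessions, the vector $n$ of expected cell numbers obeys $\dot n=Qn$. The matrix $Q$ has nonnegative off-diagonal entries, which describe transitions. Its diagonal is arbitrary, so each compartment may have its own repopulation rate. Compartment $k$ has LQ parameters $\alpha_k,\beta_k\ge0$. Write $z(d)=\alpha d+\beta d^2\in\mathbb R^K$ and $D(z)=\operatorname{diag}(e^{-z_1},\dots,e^{-z_K})$. A dose $d$ multiplies $n$ by $D(z(d))$. If session $t$ is followed by a gap $\tau_t$, the problem is

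$$
\begin{aligned}
\text{(DYNFRAC)}\quad \min_{\vec d,\vec\tau}\ & r(W),\qquad W=e^{\tau_NQ}D(z(d_N))\cdots e^{\tau_1Q}D(z(d_1)),\\
\text{subject to }& (1),\quad \vec d\ge0,\quad \sum_{t=1}^N\tau_t=T,\quad \tau_t\ge\tau_{\min}.
\end{aligned}
$$

We assume that $N\ge2$ and $T\ge N\tau_{\min}>0$, where $\tau_{\min}$ is the time allowed for complete repair. The objective is the spectral radius of $W$, that is, the long-run growth factor of the tumor per repetition of the schedule. We also treat the number of cells that survive a single course. For $K=1$ we have $\log r(W)=QT-\alpha x-\beta y$, and (DYNFRAC) is the static problem.

The closest earlier results are the following. Resensitization in heterogeneous populations was analyzed in [5, 10]. Hahnfeldt, Folkman and Hlatky [9] used a two-compartment model to argue that regularly spaced dosing minimizes long-term tumor burden. Cell-cycle models, in contrast, exhibit resonance with periodic dosing [1]. Kingman's theorem [12] states that the spectral radius of a matrix whose entries are log-convex (or identically zero) is log-convex. Its extensions [6, 7] show that the growth exponent is convex in the death rates, but they do not compare different placements of $N$ sessions. Patel and De Leenheer [13] proved that $r(De^{\tau Q})$ is convex in a common period $\tau$ under a symmetry assumption on $Q$. To our knowledge, no earlier result compares the conventional schedule with all choices of doses and times for an arbitrary number of compartments.

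## 2 Results

Theorem 1 below solves (DYNFRAC) in closed form under two assumptions, one on the kinetics and one on the $\alpha/\beta$ ratios. Theorem 2 shows that the first is necessary for such a result. Theorem 3 shows that the problem is NP-hard without either one.

We begin with notation. Products, quotients and functions of vectors are taken componentwise. We call $Q$ *reversible* if it satisfies detailed balance for some positive vector $\pi$:

$$Q_{jk}\pi_k=Q_{kj}\pi_j\quad\text{for all } j,k. \tag{2}$$

Equivalently, $\tilde Q=\operatorname{diag}(\pi)^{-1/2}Q\operatorname{diag}(\pi)^{1/2}$ is symmetric. Every two-compartment model with exchange in both directions is reversible, whether the compartments are oxic and hypoxic or proliferating and quiescent. So is every chain or tree of compartments with two-way exchange, and the usual discretization of diffusion in space or phenotype. A one-way cycle through three or more phases is not.

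Let $b_m(N)$ be the positive root of $Nb+Nb^2/R_m=B_m$, and define

$$c^*=\min_{m\in\mathcal M}b_m(N),\qquad R^*=\min\{R_m: b_m(N)=c^*\},\qquad \tau^*=T/N,\qquad z^*=z(c^*).$$

Thus $c^*$ is the largest feasible equal dose, and $R^*$ is the effective ratio of a dose-limiting organ. The *conventional schedule* has $d_t=c^*$ and $\tau_t=\tau^*$ for all $t$. We denote its matrix by $W^*$.

For reversible $Q$, let $v$ be a nonnegative unit eigenvector of

$$A=D(z^*/2)\,e^{\tau^*\tilde Q}\,D(z^*/2)$$

for the eigenvalue $r(A)$. Then $\mu=v^2$ is a probability vector, and we put $\bar\alpha=\langle\mu,\alpha\rangle$ and $\bar\beta=\langle\mu,\beta\rangle$.

**Theorem 1.** *Suppose that $Q$ is reversible. Then every feasible schedule satisfies*

$$\log r(W)\ \ge\ \log r(W^*)-\bar\alpha\,(x-Nc^*)-\bar\beta\,(y-Nc^{*2}). \tag{3}$$

*Moreover, the following hold.*

1. *If $\bar\alpha\ge R^*\bar\beta$, the conventional schedule is optimal for (DYNFRAC). In particular, it is optimal if*
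$$\alpha_k\ge R^*\beta_k\quad\text{for all }k. \tag{4}$$
2. *If $\bar\alpha>R^*\bar\beta$, $Q$ is irreducible, and the entries of $z^*$ are not all equal, then it is the only optimal schedule.*
3. *Whatever the ratios, it is optimal among schedules with equal doses. No schedule improves on its value of $\log r$ by more than $U-N(\bar\alpha c^*+\bar\beta c^{*2})$, where $U$ is the optimal value of the static problem with tumor parameters $\bar\alpha,\bar\beta$.*

The proof uses two lemmas. Write $P_\tau=e^{\tau Q}$ and

$$\Lambda(\tau,z)=\log r(P_\tau D(z)).$$

This function is nonincreasing in each $z_k$, and $\Lambda(\tau,z+c\mathbf 1)=\Lambda(\tau,z)-c$. Conjugation by a positive diagonal matrix changes neither $D(z)$, nor spectral radii, nor componentwise quotients of vectors. We may therefore assume that $Q$ is symmetric when proving the lemmas.

**Lemma 1.** *If $Q$ is reversible, then $\Lambda$ is jointly convex on $[0,\infty)\times\mathbb R^K$.*

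*Proof.* Let $f,g$ be positive vectors, let $a,b\ge0$, and put $P=P_{(a+b)/2}$. This matrix is symmetric and has nonnegative entries. The arithmetic-geometric mean inequality and then the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\langle\sqrt{fg},P\sqrt{fg}\rangle&=\sum_{j,k}P_{jk}\sqrt{(f_jg_k)(f_kg_j)}\ \le\ \langle f,Pg\rangle\\
&=\langle P_{a/2}f,P_{b/2}g\rangle\ \le\ \langle f,P_af\rangle^{1/2}\langle g,P_bg\rangle^{1/2}.
\end{aligned}\tag{5}
$$

Hence the continuous function $h(\tau,u)=\log\langle e^u,P_\tau e^u\rangle$ is midpoint convex, and so convex. The matrix $P_\tau D(z)$ is similar to the symmetric nonnegative matrix $D(z/2)P_\tau D(z/2)$. By the Rayleigh and Perron–Frobenius theorems,

$$\Lambda(\tau,z)=\sup\{h(\tau,\log w-z/2):\ w>0,\ \|w\|_2=1\}.$$

This is a supremum of convex functions of $(\tau,z)$. □

Convexity in $\tau$ and in $z$ separately would not suffice for the next step, in which both vary from session to session.

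**Lemma 2.** *Let $Q$ be reversible. Let $\tau_1,\dots,\tau_J>0$ have mean $\tau$, and let $z_1,\dots,z_J\in\mathbb R^K$ have mean $z$. If $n_0>0$ and $n_t=P_{\tau_t}D(z_t)n_{t-1}$, then*

$$\Lambda\Big(\tau,\ z+\frac{\log n_J-\log n_0}{J}\Big)\le0. \tag{6}$$

*Furthermore,*

$$r\big(P_{\tau_J}D(z_J)\cdots P_{\tau_1}D(z_1)\big)\ \ge\ r\big(P_\tau D(z)\big)^J. \tag{7}$$

*Inequality (7) is strict if $Q$ is irreducible, the $\tau_t$ are not all equal, and the entries of $z$ are not all equal.*

*Proof.* Every $n_t$ is positive, because $P_{\tau_t}$ is nonnegative with positive diagonal. Put $\zeta_t=z_t+\log n_t-\log n_{t-1}$. Then $P_{\tau_t}D(\zeta_t)n_t=n_t$. A positive eigenvector of a nonnegative matrix belongs to its spectral radius, so $\Lambda(\tau_t,\zeta_t)=0$ for every $t$. The mean $\zeta$ of the $\zeta_t$ telescopes to the second argument in (6). Lemma 1 now gives (6).

Let $W$ be the product in (7), and let $\lambda>r(W)$. The positive vector $n_0=\sum_{j\ge0}(W/\lambda)^j\mathbf 1$ satisfies $n_J=Wn_0\le\lambda n_0$. By (6) and monotonicity, $\Lambda(\tau,z)\le(\log\lambda)/J$. Letting $\lambda\downarrow r(W)$ proves (7).

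Now suppose that $Q$ is irreducible, that the $\tau_t$ are not all equal, and that (7) is an equality. All matrices $P_s$ with $s>0$ are then positive. Take $n_0$ to be the Perron vector of $W$. Then $\zeta-z$ is a constant vector and $\Lambda(\tau,\zeta)=0$. Let $w$ be the positive unit Perron vector of $D(\zeta/2)P_\tau D(\zeta/2)$, and put $f_t=D(\zeta_t/2)w$ and $f=D(\zeta/2)w$.

The convex function $h$ is at most zero at the points $(\tau_t,\log f_t)$ and equals zero at their mean $(\tau,\log f)$. It therefore vanishes on their convex hull, so (5) is an equality for every pair of these points. Equality in the first step of (5) makes all the $f_t$ proportional to each other, and hence to $f$. Equality in the second step, for a pair with $\tau_s<\tau_t$, makes $f$ an eigenvector of $P_{(\tau_t-\tau_s)/2}$, and hence of $Q$ and $P_\tau$. Since also $D(\zeta)P_\tau f=f$, the vector $\zeta$ is constant, and so is $z$. □

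*Proof of Theorem 1.* Put $\Lambda^*=\Lambda(\tau^*,z^*)=\log r(A)$, so that $\log r(W^*)=N\Lambda^*$. The numbers $\gamma_{jk}=v_jA_{jk}v_k/r(A)$ form a probability distribution whose two marginals equal $\mu$. For $z=z^*+\delta$, the Rayleigh quotient at $v$ and Jensen's inequality give

$$\Lambda(\tau^*,z)\ \ge\ \Lambda^*+\log\sum_{j,k}\gamma_{jk}e^{-(\delta_j+\delta_k)/2}\ \ge\ \Lambda^*-\langle\mu,z-z^*\rangle. \tag{8}$$

In any feasible schedule the mean gap is $\tau^*$, and the mean of the $z(d_t)$ is $(\alpha x+\beta y)/N$. Thus (7) and (8) give (3).

Constraint (1) for a dose-limiting organ with ratio $R^*$ reads

$$(x-Nc^*)+(y-Nc^{*2})/R^*\le0. \tag{9}$$

Since $y\ge x^2/N$, this forces $x\le Nc^*$. It also gives

$$\bar\alpha(x-Nc^*)+\bar\beta(y-Nc^{*2})\ \le\ (\bar\alpha-R^*\bar\beta)(x-Nc^*). \tag{10}$$

The right side is nonpositive when $\bar\alpha\ge R^*\bar\beta$, which proves item 1.

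Under the hypotheses of item 2, (3) and (10) show that an optimal schedule has $x=Nc^*$. Then (9) gives $y\le x^2/N$, so all doses equal $c^*$. The strict case of Lemma 2 makes all gaps equal.

Finally, a feasible schedule with equal doses has $x\le Nc^*$ and $y\le Nc^{*2}$, and every feasible schedule has $\bar\alpha x+\bar\beta y\le U$. Item 3 follows from (3). □

We next consider a single course. Its $N$ sessions are separated by $N-1$ positive gaps of total length $(N-1)\tau^*$, and its doses satisfy (1). Starting from $n_0>0$, let $V$ be the expected number of cells alive just after the last session. Let $V^*$ be this number for the conventional schedule. Write $\mathrm{KL}(\mu,\nu)=\sum_k\mu_k\log(\mu_k/\nu_k)$.

**Corollary 1.** *Suppose that $Q$ is reversible and $\bar\alpha\ge R^*\bar\beta$. Let $\nu$ and $\nu'$ be the probability vectors proportional to $e^{-z^*}\pi$ and $e^{-z^*}n_0^2/\pi$. Then every course satisfies*

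$$\log V\ge\log V^*-\Delta,\qquad \Delta=\tfrac12\mathrm{KL}(\mu,\nu)+\tfrac12\mathrm{KL}(\mu,\nu').$$

*The quantity $\Delta$ is bounded independently of $N$ and $T$.*

*Proof.* Put $z_t=z(d_t)$. Inequality (6) with $J=N-1$, combined with (8), gives

$$\langle\mu,\log n_{N-1}\rangle\ge\langle\mu,\log n_0\rangle+(N-1)\Lambda^*-\sum_{t<N}\langle\mu,z_t-z^*\rangle .$$

Jensen's inequality, applied on the support of $\mu$, gives $\log V\ge\langle\mu,\log(e^{-z_N}n_{N-1}/\mu)\rangle$. Also, $\sum_{t\le N}\langle\mu,z_t-z^*\rangle\le0$ by (10). Hence

$$\log V\ge(N-1)\Lambda^*+\langle\mu,\log(e^{-z^*}n_0/\mu)\rangle .$$

Now let $a=\sqrt{e^{-z^*}\pi}$ and $b=n_0\sqrt{e^{-z^*}/\pi}$. Since $A$ is symmetric,

$$V^*=\langle a,A^{N-1}b\rangle\le\|a\|_2\|b\|_2\,e^{(N-1)\Lambda^*}.$$

Because $ab=e^{-z^*}n_0$, subtracting the two bounds gives $\log V^*-\log V\le\Delta$. For the last claim, note that $\mathrm{KL}(\mu,\nu)\le-\log\min_k\nu_k$. The entries of $\nu$ and $\nu'$ stay away from zero because $c^*\le\min_mB_m$. □

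**Remark 1.** The constant can be small. Take an oxic compartment with $(\alpha,\beta)=(0.35,0.035)$ and a hypoxic one with $(0.14,0.0056)$. Suppose that the hypoxic fraction relaxes to $20\%$ at rate $0.5$ per day and starts at that value, and that both compartments repopulate at the same rate. For $c^*=2$ Gy, $\tau^*=1$ day and $R^*\le10$ Gy, we get $\mu\approx(0.24,0.76)$ and $\Delta\approx0.45$. Each conventional session contributes about $0.59$ to the log cell kill in the long run. No rearrangement of doses and times can therefore gain as much as one extra session.

We now turn to the converse of Theorem 1.

**Theorem 2.** *Suppose that $Q$ is irreducible and not reversible. Fix the OAR data, $N\ge2$, $\tau_{\min}$, and any $R>0$. Then there are a time $T$ and positive parameters with $\alpha_k/\beta_k=R$ for all $k$ such that moving one session strictly improves the conventional schedule.*

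*Consequently, an irreducible $Q$ is reversible if and only if the conventional schedule is optimal for every $T$ and all parameters satisfying (4).*

*Proof.* Subtract the Perron eigenvalue from $Q$, and conjugate by the diagonal matrix formed from its left Perron vector. This preserves the ranking of schedules and the failure of (2), and it makes the column sums zero. So $G=Q^{\mathsf T}$ generates an irreducible Markov chain $\xi$, with stationary law $\pi$, say. Let $\mathcal V$ be the space of real functions of $\pi$-mean zero, with the inner product of $L^2(\pi)$. Let $H$ be the restriction of $-G$ to $\mathcal V$. Its eigenvalues have positive real parts. It is not self-adjoint, since otherwise (2) would hold.

Fix $u\in\mathcal V$ and $T=N\tau$ with $\tau>\tau_{\min}$. For $\varepsilon>0$ and $\kappa>\max_k|u_k|$, choose positive parameters of ratio $R$ such that $z^*=\varepsilon(u+\kappa\mathbf 1)$. Give the dose $c^*$ at the times $\theta_j=j\tau$, $j\in\mathbb Z$, except that the sessions with $N\mid j$ are delayed by $\delta$.

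At $\varepsilon=0$ the Perron eigenvalue of $W$ is simple and strictly dominant. Hence $\log r(W)+N\kappa\varepsilon$ is analytic in $\varepsilon$, and is the limit of

$$\frac1i\log\mathbb E\exp\Big(-\varepsilon\sum_{0\le j<iN}u(\xi_{\theta_j})\Big)\qquad(i\to\infty),$$

uniformly on a complex disc around zero. Here $\xi$ is stationary. Differentiating twice gives

$$\log r(W)=-N\kappa\varepsilon+\tfrac12\varepsilon^2\sigma(\delta)+O(\varepsilon^3),$$

where $\sigma(\delta)$ is the asymptotic variance of the sum per period. In terms of the covariance $C(s)=\langle u,e^{-sH}u\rangle$,

$$\sigma(\delta)=\text{constant}+2\sum_{j\in\mathbb Z,\ N\nmid j}C(|j\tau-\delta|).$$

This function is even, and

$$\sigma''(0)=4\langle u,F_\tau u\rangle,\qquad F_\tau=H^2\sum_{j\ge1,\ N\nmid j}e^{-j\tau H}.$$

If $\langle u,F_\tau u\rangle<0$ for some $u$ and some $\tau>\tau_{\min}$, then a small $\delta$ followed by a small $\varepsilon$ proves the theorem. Suppose instead that the quadratic form of $F_\tau$ is nonnegative for all $\tau>\tau_{\min}$. We show that $H$ is then self-adjoint, which is a contradiction.

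First, the eigenvalues of $F_\tau$ have nonnegative real parts. An eigenvalue $\lambda$ of $H$ yields an eigenvalue $\lambda^2e^{-\tau\lambda}(1+o(1))$ of $F_\tau$ as $\tau\to\infty$. If $\lambda$ were not real, this would have negative real part for suitable large $\tau$. So all eigenvalues of $H$ are real.

Next, restrict $H$ to a nonzero invariant subspace $\mathcal U\subseteq\mathcal V$. Let $\lambda$ be its smallest eigenvalue there, and let $\Pi$ be the corresponding spectral projection. Let $p\ge0$ be the largest integer with $Z=(\lambda I-H)^p\Pi\ne0$. Then

$$p!\,\lambda^{-2}\tau^{-p}e^{\tau\lambda}F_\tau\to Z\quad\text{on }\mathcal U,$$

so the symmetric part of $Z$ is positive semidefinite. If $p\ge1$, then $Z$ is nilpotent and has trace zero, so its symmetric part vanishes. A skew-symmetric nilpotent operator is zero, which contradicts $Z\neq0$. Thus $p=0$, $Z=\Pi$, and the range of $\Pi$ is an eigenspace.

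For $f$ in the range of $\Pi$, $g$ in its kernel, and every real $s$,

$$0\le\langle f+sg,\Pi(f+sg)\rangle=\|f\|^2+s\langle g,f\rangle .$$

So the range and the kernel are orthogonal. Starting from $\mathcal U=\mathcal V$ and repeating the argument on the kernel yields an orthonormal eigenbasis for $H$, as required. The last assertion of the theorem follows by taking $R\ge R^*$ and using Theorem 1. □

**Remark 2.** Condition (4) is sharp in the same sense. Suppose that $\alpha_k<R^*\beta_k$ for some $k$. Take $Q$ diagonal, with $Q_{kk}$ so large that compartment $k$ determines $r(W)$ for all feasible schedules. Starting from the conventional totals, raise $y$ by a small $\varepsilon$ and lower $x$ by $\varepsilon/R^*$. The new totals satisfy (1), and they are attained by some doses because $x^2/N\le y\le x^2$. The log cell kill increases by $\varepsilon(\beta_k-\alpha_k/R^*)>0$.

In the static problem, a low $\alpha/\beta$ ratio changes the optimal schedule but leaves it easy to find. In (DYNFRAC), one such compartment suffices for intractability.

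**Theorem 3.** *Fix rationals $0<R_0<R$, and consider instances with rational data, a single OAR of ratio $R$, and $K$ and $N$ given in unary. It is NP-hard to approximate the optimal value of (DYNFRAC) within a factor of 2 in each of the following cases.*

1. *The matrix $Q$ is reversible, one compartment has $\alpha_k/\beta_k=R_0$, and all others have $\beta_k=0$. This holds even if the session times are fixed.*
2. *All $\beta_k$ are zero, so that (4) holds, and $Q$ is unrestricted.*

*Proof.* In both reductions $Q$ is block diagonal, so $r(W)$ is the largest spectral radius of a block of $W$.

*Case 1.* We reduce from 3SAT with variables $j=0,\dots,n-1$. Put $N=T=4n$ and $\tau_{\min}=1$, which forces every gap to equal 1. Encode "$j$ is true" by the four doses $4j+(0,2,2,2)$, and "$j$ is false" by $4j+(1,1,1,3)$. The two patterns have equal sums and equal sums of squares. All assignments therefore have the same totals $x=X$ and $y=Y$. Set $B=X+Y/R$ and $\ell=\lceil B\rceil$. Every feasible dose lies in $[0,\ell]$.

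A *test* consists of a function $a:\{0,\dots,\ell\}\to\{-1,0,1\}$ and an integer $b$. Integer doses *pass* it if $\sum_ta(d_t)\ge b$. We use the following tests, with $a=0$ wherever it is not specified.

- For each variable $j$, set $a(4j)=a(4j+3)=-1$ and $b=-1$.
- For each clause, set $a(4j)=1$ if it contains the literal $j$, set $a(4j+3)=1$ if it contains its negation, and set $b=1$.

The encoding of a satisfying assignment passes all tests. Conversely, if integer doses pass all tests, then declaring $j$ true exactly when some dose equals $4j$ satisfies the formula.

For each test, let $\varphi$ be the piecewise linear interpolant on $[0,\ell]$ of the sequence $a(i)-4i^2+8\ell i$. It is concave and increasing, so $\varphi(d)=\min_{1\le i\le\ell}(p_i+q_id)$ for polynomially bounded integers $p_i$ and $q_i>0$. Let $[d]$ be a nearest integer to $d$, and let $s=|d-[d]|\le1/2$. The interpolant of $a$ is at most $a([d])+2s$. The interpolant of $4i^2$ equals $4d^2+4s(1-s)\ge4d^2+2s$. Hence

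$$\varphi(d)\le a([d])-4d^2+8\ell d, \tag{11}$$

with equality at the integers. Put $b'=b-4Y+8\ell X$.

Let $L$ be a large integer. For each test, create a block of $\ell$ compartments with $\alpha_i=Lq_i$ and $\beta_i=0$. Choose rationals $w_i\in[e^{-Lp_i},2e^{-Lp_i}]$, and let $\omega$ be their sum. Give the block the reversible kinetics

$$\kappa\,(w\mathbf 1^{\mathsf T}/\omega-I)+gI .$$

Here $\kappa$ is a positive integer with $e^{-\kappa}\le\min_iw_i/\omega$, and $g$ is a rational within 1 of $\log\omega+Lb'/N$. The exponential of this matrix is entrywise within a factor of 2 of the rank-one matrix $e^gw\mathbf 1^{\mathsf T}/\omega$. Also,

$$e^{-L\varphi(d)}\le\sum_iw_ie^{-Lq_id}\le2\ell\,e^{-L\varphi(d)}.$$

The log spectral radius of this block of $W$ is therefore within $E=\lceil N(1+\log4\ell)\rceil$ of

$$L\Big(b'-\sum_t\varphi(d_t)\Big).$$

Finally, add one isolated compartment with $\alpha=L$, $\beta=L/R_0$ and growth rate $L(X+Y/R_0)/N$. Its log growth factor is $L\big(X-x+(Y-y)/R_0\big)$.

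A satisfying assignment gives $\log r(W)\le E$. Conversely, suppose that a feasible schedule has $\log r(W)\le E+1$, and put $\eta=(2E+1)/L$. Then $\sum_t\varphi(d_t)\ge b'-\eta$ for every test, and $(x-X)+(y-Y)/R_0\ge-\eta$. The OAR constraint says that $(x-X)+(y-Y)/R\le0$. With $C=(1/R_0-1/R)^{-1}$, it follows that $y-Y\ge-C\eta$ and $x-X\le C\eta/R$. By (11),

$$\sum_ta([d_t])\ge b-\eta\,(1+4C+8\ell C/R).$$

A polynomially large $L$ makes the right side exceed $b-1$. The rounded doses then pass all tests, so the formula is satisfiable. All data have polynomial bit length, and the gap between the two cases is a factor of $e>2$.

*Case 2.* It is NP-hard to decide whether a circulant graph, given by its adjacency matrix, has a clique of a given size [8]. Let the vertex set be $\mathbb Z/T\mathbb Z$. Let two vertices be adjacent when their difference lies in the symmetric set $\mathcal C$, where $0\notin\mathcal C$. Let $N$ be the clique size, with $2\le N\le T$. Put $\tau_{\min}=1/2$ and $B=N(1+1/R)$. Then $c^*=1$, and every feasible schedule has $x\le N$.

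We measure distances on the circle $\mathbb R/T\mathbb Z$. Call a multiple $u$ of $1/20$ *admissible* if its distance from $\mathcal C$ is at least $1/4$. In particular, $u=0$ is admissible. For each admissible $u$, create a ring of $\kappa T$ compartments spaced $1/\kappa$ apart on the circle. Cells move from each compartment to the next at rate $\kappa$, and there is no growth. Compartments within $1/20$ of $0$ or of $u$ are *shelters* and have $\alpha_k=0$. All others have $\alpha_k=L$.

The jumps of a cell form a Poisson process of rate $\kappa$. Call the cell *steady* if its displacement at time $s$ is within $1/50$ of $s$ for all $s\in[0,T]$. By the maximal form of Bernstein's inequality, it fails to be steady with probability at most $2e^{-\kappa/(6000T)}$. Choose $\kappa=6000T(LN+1)$, so that this probability is at most $e^{-LN}$. Then choose a polynomially large integer $L$ such that

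$$\eta:=L^{-1}\log\big(24\sqrt{\kappa T}\big)\le\frac1{5N}.$$

Suppose that a clique of size $N$ exists. Translate it to contain $0$, and give unit doses at its points. If a steady cell were sheltered in two sessions, their time difference would lie within $2/20+2/50<1/4$ of $0$ or $\pm u$. This is impossible, since the difference lies in $\mathcal C$. All column sums of $W$, and hence $r(W)$, are therefore at most $2e^{-L(N-1)}$.

Conversely, suppose that a feasible schedule with session times $\theta_t$ has $r(W)\le6e^{-L(N-1)}$. Consider sessions $s$ and $t$, possibly equal, such that $\theta_t-\theta_s$ is within $1/40$ of an admissible $u$. Start a cell in the ring of $u$, at the compartment nearest to $-\theta_s$. If the cell is steady, it is sheltered in sessions $s$ and $t$. With probability at least

$$\frac1{3\sqrt{\kappa T}}-e^{-LN}\ge\frac1{4\sqrt{\kappa T}},$$

it is steady and makes exactly $\kappa T$ jumps, which returns it to its starting compartment. Since $r(W)$ is at least every diagonal entry of $W$,

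$$x-\sum_{i\in\{s,t\}}d_i\ge N-1-\eta. \tag{12}$$

Taking $s=t$ gives $d_t\le1+\eta$. Summing the same inequality over $t$ gives $x\ge N-2\eta$. Hence every dose is at least $1-(N+1)\eta$. For $s\ne t$, inequality (12) would give $d_s+d_t\le1+\eta$, which is impossible because $(2N+3)\eta<1$.

So for $s\ne t$, the difference $\theta_t-\theta_s$ is not within $1/40$ of any admissible point. Its distance from $\mathcal C$ is therefore less than $1/3$. Round each $\theta_t-\theta_1$ to the nearest integer, which moves it by less than $1/3$. The pairwise differences of the rounded times are integers at distance less than 1 from $\mathcal C$, so they lie in $\mathcal C$. The rounded times form a clique of size $N$. The gap between the two cases is a factor of 3. □

The hardness in case 2 comes from the choice of times. On a prescribed calendar, such as one with weekend breaks, Kingman's theorem gives an exact convex formulation without reversibility.

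**Proposition 1.** *Fix the gaps, let $Q$ be arbitrary, and suppose that $\alpha_k\ge\hat R\beta_k$ for all $k$, where $\hat R=\max_mR_m$. Replace $(d_t,d_t^2)$ in (DYNFRAC) by variables $(x_t,y_t)$ subject to $x_t\ge0$ and $x_t^2\le y_t$, and minimize $\log r(W)$. This is a convex program with the same optimal value of $r(W)$. Optimal doses are the nonnegative solutions of $d_t+d_t^2/\hat R=x_t+y_t/\hat R$. The same holds with $V$ in place of $r(W)$.*

*Proof.* The entries of $W$, and also $V$, are nonnegative combinations of exponentials of linear functions of the new variables. So $\log V$ is convex, and $\log r(W)$ is convex by [12]. The program is a relaxation of the original problem.

The recovered doses satisfy $d_t\ge x_t$ and $d_t^2\le y_t$. Since $R_m\le\hat R$, it follows that $d_t+d_t^2/R_m\le x_t+y_t/R_m$, so they are feasible. Moreover,

$$z(d_t)-(\alpha x_t+\beta y_t)=(d_t-x_t)(\alpha-\hat R\beta)\ge0,$$

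so the objective does not increase. □

## 3 Discussion

The vector $\mu$ explains the ratio condition in Theorem 1. Trace back the ancestry of a cell that has survived many conventional sessions. Then $\mu_k$ is the proportion of those sessions that its lineage spent in compartment $k$. Inequality (3) says that, under detailed balance, the dynamic tumor rewards a departure from convention no more than a static tumor with parameters $\bar\alpha,\bar\beta$ would. The linear program of [14], solved with these parameters, thus bounds the possible gain from all changes of dose and timing. Resistant compartments can carry most of the weight in $\mu$ even when they are a minority of the untreated tumor, as in Remark 1.

The conventional schedule depends on the OAR data, $N$ and $T$, but not on $Q$, $\alpha$ or $\beta$. It is therefore optimal simultaneously for all reversible tumors satisfying (4). If the tumor is known only to belong to this class, then robust and Bayesian formulations with objective $r(W)$ have the same solution. A policy that adapts doses and times to measurements cannot do better either, since it ends up delivering some feasible schedule. In a single course, its gain in log cell kill is at most $\Delta$.

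The number of sessions and the treatment time can also be optimized. Suppose that $Q$ is reversible and $\alpha_k\ge\hat R\beta_k$ for all $k$. We have

$$Nz_k^*=\min_m\big\{\beta_kR_mB_m+(\alpha_k-R_m\beta_k)\,Nb_m(N)\big\}.$$

This is concave in real $N>0$, because $Nb_m(N)$ is the largest $x$ in the convex region $x+x^2/(R_mN)\le B_m$. By Lemma 1 and monotonicity, the optimal log growth factor $N\Lambda(T/N,z^*)$ is then a jointly convex function of $(N,T)$.

Our results have several limitations. The kinetics are linear and time-invariant, and radiation only removes cells. We therefore do not cover accelerated repopulation [4], reoxygenation driven by tumor shrinkage [15], transitions induced by radiation, or incomplete repair [3]. Exact optimality concerns the growth factor, while for a single course we prove optimality only up to $\Delta$. The examples in Theorem 2 may need long gaps and weak radiosensitivity, and the instances in Theorem 3 have many compartments with extreme parameters. These two theorems mark the limits of a general guarantee. They do not measure the clinical benefit of irregular schedules.

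Finally, inequality (7) makes no use of the LQ model, since the vectors $z_t$ are arbitrary. It applies to spatially varying doses, to drugs given in short pulses, and to the impulsive control of structured populations studied in [13]. In any linear population model with reversible kinetics, replacing $N$ pulses of compartment-dependent killing by $N$ equally spaced copies of their average, on the logarithmic scale, never increases the long-run growth rate.
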